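# Visited-State Detection in Causally Masked Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A search controller must repeatedly find the best branch it has not yet tried. Fukushima and Suzuki (2026) do this with two attention layers of logarithmic width, but their attention is unmasked: stored edges read the search history that follows them. We ask what remains possible under a causal mask, for integer rewards of logarithmic length. Our main result is that a causal softmax Transformer with constantly many attention layers and polylogarithmic size can maintain priority queues exactly, under arbitrary insertions and deletions, using one token per update and no scratch tokens. Four layers suffice with random weights and a small failure probability. This yields reward-ordered depth-first search (DFS) on trees after any earlier choices. On directed graphs with $S$ nodes, we give an exact causal DFS controller with $O(1/\varepsilon)$ layers, width $O(S^{1/2+\varepsilon})$ and polynomial-size feed-forward networks, improving on the linear width of earlier decoders. Finally, with fixed-point attention, two causal layers need $\Omega(S)$ bits of attention output per token on graphs, and $\Omega(S^{1/5})$ bits on trees when earlier choices are arbitrary.

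## 1. Introduction

Language models can solve harder problems by searching over intermediate thoughts (Yao et al., 2023), and they can be trained to write the search into their own output (Gandhi et al., 2024). The model must then do its own bookkeeping. Whenever it returns to a state, it has to work out which continuations remain and which of them is best.

Fukushima and Suzuki (2026) give a very small controller for this task. In its first layer, every stored edge checks whether its child appears in the search history. In its second, the current state selects the best unmarked edge. The embedding dimension is logarithmic in the size of the tree.

That first layer lets earlier tokens attend to later ones, so their hidden states must be recomputed after each move. A causally masked decoder cannot do this. A stored candidate never learns that it has been used, and a head that looks for the highest reward keeps finding candidates that are gone. The direct remedies are expensive. A bit vector of visited nodes takes linear width, binary search over rewards takes a growing number of layers, and an explicit heap takes extra tokens.

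One case is easy. If the graph is a tree and every earlier move was optimal, the next child is the successor of the previous one in reward order. This shortcut fails once earlier moves are sampled or overridden, or a node can be reached along two paths. The unmasked mechanism handles all these situations. Can a causal controller handle them with constant depth, small width and one token per move?

We show that on trees it can, exactly and at polylogarithmic width. On general graphs, width close to the square root of the number of nodes suffices. In neither case can the controller keep the original two layers.

### 1.1. Contributions

**Exact priority queues at constant depth.** We construct a causal Transformer of polylogarithmic size that returns the minimum after any legal sequence of insertions and deletions of polynomially bounded integer keys (Theorem 3.1). A randomized version has four layers (Theorem 3.2). One more layer gives reward-ordered DFS on trees (Corollary 3.3).

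**Graph search below linear width.** We implement reward-ordered DFS exactly on every directed graph at width $O(S^{1/2+\varepsilon})$, using $O(1/\varepsilon)$ layers and polynomial-size feed-forward networks (Theorem 3.4).

**Lower bounds for two layers.** With fixed-point attention, two causal layers need linearly many bits per token on graphs, even on optimal trajectories (Theorem 4.1). They need polynomially many on trees with arbitrary earlier choices (Theorem 4.2). Both bounds allow constant error and arbitrary feed-forward maps.

### 1.2. Related work

**Transformer constructions for search.** Ma and Sojoudi (2026) give a two-layer controller that continues any valid DFS trace on a directed graph. Its size, measured as heads times dimension times precision, is $O(S\log S)$. They prove a quadratic lower bound for one layer, and regard linear dimension as nearly necessary because there are $2^S$ visited sets. Theorem 4.1 confirms a linear bound for two causal layers, while Theorem 3.4 shows that it fails at larger constant depth. Our construction uses one token per edge and larger feed-forward networks than theirs.

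The decoder of Dutta et al. (2026) carries the visited set inside each token, and Kim et al. (2026) use a register for each state. Li et al. (2026) simulate random-access algorithms by chain of thought, spending tokens on a data structure's internal steps. Gatmiry et al. (2026) study sorting by successor queries, which is the easy case above. We know of no earlier constant-depth causal construction of polylogarithmic width that finds the minimum under arbitrary deletions without scratch tokens.

**Limits of causal attention.** Our lower bounds use the communication view of attention (Sanford et al., 2023; Chen et al., 2024). Chen et al. separate encoders from decoders on function composition. The graph bound has the shape of Pătraşcu's (2010) multiphase problem, and the tree bound uses augmented indexing (Miltersen et al., 1998).

**Data structures and sketches.** We borrow several tools:

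- time blocks of geometric length (Bentley & Saxe, 1980);
- common ancestors in a binary trie (Willard, 1983);
- recovery of isolated keys from counts and sums (Eppstein & Goodrich, 2011);
- heavy hitters by majority decoding and deterministic hashing (Cormode & Muthukrishnan, 2005; Ganguly & Majumder, 2007);
- cascades of Bloom filters (Chazelle et al., 2004);
- counting against a start token (Weiss et al., 2021).

Sanford et al. (2023) showed that attention can address an arbitrary small set in dimension nearly linear in its size. The main new ingredients here are Lemmas B.1 and B.3, which let all time scales work in parallel.

## 2. Problem Formulation and Model Interface

### 2.1. Search instances and rewards

An instance is a directed graph on $[S]$ without parallel edges, a root, and integer rewards $r(v)$ with $|r(v)|\le S^c$ for a fixed $c$. The *key* $\kappa(v)$ is a positive $O(\log S)$-bit integer encoding $(-r(v),v)$ in lexicographic order, so better nodes have smaller keys.

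A *DFS trace* starts at the root. Each step moves to some unvisited out-neighbor if there is one. Otherwise it returns to $\mathrm{par}(v)$, the node from which the current node $v$ was first entered. We set $\mathrm{par}(\mathrm{root})=0$. The *teacher move* is the legal move that prefers the smallest key. A *teacher trace* consists only of teacher moves.

### 2.2. Token interfaces

Every sequence begins with a start token. Integer fields within a token are written in binary.

**Problem PQ: priority queues.** There are at most $n\le 2^d$ tokens, where $d\ge2$. Queue names have $d$ bits, and keys lie in $\{1,\dots,2^d-1\}$. Queues start empty. A token may carry one *update*, which inserts an absent key into a named queue or deletes a present one. It may also carry one *read* of a named queue. The output at a read is that queue's current minimum, or "empty".

**Problem Graph: reward-ordered DFS.** As in Problem II of Fukushima and Suzuki, the input has a memory token $(u,v,r(v))$ for each edge, including a dummy edge $(0,\mathrm{root})$. These come in any order. They are followed by a state token $(\mathrm{par}(v),v)$ for each position of an unfinished DFS trace. The output is the state token of the teacher move. The given trace need not be a teacher trace.

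**Problem Tree.** This is Problem Graph restricted to rooted trees.

### 2.3. Controller classes

A *causal Transformer* alternates tokenwise ReLU networks (FFNs) with attention layers

$$x_t\mapsto x_t+\sum_{h=1}^J\sum_{s\le t}\operatorname{softmax}_{s\le t}\!\big(x_s^\top W_hx_t\big)\,V_hx_s,\qquad x_t\in\mathbb R^p .$$

This is the layer structure of Fukushima and Suzuki with the restriction $s\le t$. Its *width* is $Jp$. We count attention layers, and we bound the size of the FFNs without requiring their depth to be constant. Our constructions use no positional encoding.

The lower bounds apply to *causal models of bandwidth $B$*. In such a model, $h_t^0$ is any function of the token and its position, and

$$h_t^\ell=f_\ell\Big(h_t^{\ell-1},\ \sum_{s\le t}g_\ell(h_t^{\ell-1},h_s^{\ell-1})\Big).$$

The maps $f_\ell,g_\ell$ are arbitrary, and the sum is taken in a commutative monoid with at most $2^B$ elements. The partial sum over a set of positions is that set's *contribution* to position $t$. Attention whose numerators and denominators are accumulated in fixed point has this form, with $B=O(Jp\cdot\text{precision})$. Our constructions also run in this model, with bandwidth at most a logarithmic factor above their width.

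Without the mask, both search problems need only two layers and width $O(\log S)$. Each edge counts the visits to its endpoint, and the current state takes the best outgoing edge with count zero. This is the mechanism of Fukushima and Suzuki, and it uses neither the tree structure nor the optimality of earlier moves.

## 3. Approximation Analysis: Causal Constructions

We state the constructions here and prove them in Appendices A–C.

For Problem PQ, each update records how many live keys lie below its own. An update is *near* if this number is at most about its age. Every update below the final minimum is near, because all smaller keys must still be deleted.

Consider the most recent time block that contains a near update at or above the minimum. That update supplies a threshold with few live keys beneath it, and the tokens after the block are numerous enough to recover those keys jointly. Some recovered keys are deleted later. However, the largest key among the more recent near updates lies below the minimum and bounds every stale key that could be mistaken for it. A single successor lookup therefore gives the answer. Random hashing performs the recovery in one layer, and a second argument across time scales removes the randomness.

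**Theorem 3.1 (Exact priority queues).** *There is an absolute constant $K_0$ such that, for all $n\le2^d$, a causal Transformer with $K_0$ layers, and with width and FFN size $d^{O(1)}$, answers every read of every instance of Problem PQ exactly.*

**Theorem 3.2 (Four layers with random weights).** *For $n\le 2^d$ and $\delta\in(0,1)$, there is a distribution over four-layer causal Transformers of width and FFN size $(d+\log(1/\delta))^{O(1)}$ such that, on each fixed instance of Problem PQ, all reads are answered exactly with probability at least $1-\delta$.*

For Problem Tree, each node keeps a queue of its unvisited children.

**Corollary 3.3 (Trees).** *Problem Tree is solved exactly by a causal Transformer with $K_0+1$ layers and with width and FFN size $(\log S)^{O(1)}$. With random weights, five layers and size $(\log(S/\delta))^{O(1)}$ give the teacher move at every step of any fixed trace with probability at least $1-\delta$.*

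For Problem Graph, one visit can remove a candidate from up to $S$ queues. We therefore process visits in batches of about $\sqrt S$. Each token of the next batch counts the edges into that batch from about $\sqrt S$ sources.

**Theorem 3.4 (Directed graphs).** *For each fixed $\varepsilon\in(0,1)$, Problem Graph is solved exactly by a causal Transformer with $O(1/\varepsilon)$ layers, width $O(S^{1/2+\varepsilon})$ and FFN size $S^{O(1)}$. With $O(\log S)$ layers, width $\sqrt S(\log S)^{O(1)}$ suffices.*

The outputs are exact tokens, so they can be fed back without external rounding. The randomized guarantees also hold in closed loop against an environment that sees the outputs but not the weights. Until the first error, the run agrees with the error-free run, and that run is independent of the weights.

## 4. Lower Bound Analysis

Both search problems become expensive if the mask is added and the depth stays at two. The proofs are in Appendix D.

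**Theorem 4.1 (Two layers on graphs).** *There is a constant $\delta_1>0$ and, for each large $S$, a distribution over graphs with teacher traces on which every two-layer causal model with error at most $\delta_1$ has bandwidth $\Omega(S)$. This holds even if the model only decides whether to backtrack.*

**Theorem 4.2 (Two layers on trees).** *A two-layer causal model, possibly with random weights, that solves each instance of Problem Tree with probability at least $2/3$ has bandwidth $\Omega(S^{1/5})$. This holds already for stars.*

The traces used for Theorem 4.2 are not teacher traces. Its error requirement is met by the five-layer controller of Corollary 3.3, so three further layers reduce the bandwidth from polynomial to polylogarithmic.

## 5. Conclusion

On trees, unmasked visited-state detection can be replaced exactly by constantly many causal layers of polylogarithmic width. The same construction supplies a general priority queue. On graphs, a causal controller can be much narrower than the visited set it tracks.

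These are representation results, and we make no claim about training. The constant $K_0$ is large and unoptimized. For trees with bounded error and polylogarithmic bandwidth, the least possible depth is three, four or five. For graphs we prove no lower bound beyond two layers, so the exponent $1/2$ may not be optimal.

## A. Exact Attention Primitives

In a *register program*, each position holds a bit string, initially its token. In each round, a Boolean circuit maps this string to an integer query $q$, address $k$ and value $v$ for each of $J$ heads. These vectors have dimension at most $D$ and entries of magnitude less than $V$. We require $\langle q_t,k_s\rangle\ge0$.

Position $s$ *matches* $t$ if $s\le t$, $s$ is not the start token, and $\langle q_t,k_s\rangle=0$. A *sum head* returns the sum of the matching values. A *max head* has nonnegative scalar values and returns the largest matching one, or "none". Minima follow by reversing the values. A second circuit then updates the string, which has $O(JD)$ bits.

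**Lemma A.1 (Softmax realization).** *A $K$-round register program on at most $n$ tokens is computed exactly by a $K$-layer causal Transformer with $J$ heads and $p=O(JD)$. Its FFN size is polynomial in the circuit size, $JD$ and $\log(nV)$. The program is also a causal model of bandwidth $O(JD\log(nV))$.*

*Proof.* ReLU networks evaluate Boolean circuits exactly on bits. An FFN can therefore write queries, addresses and values into dedicated coordinates and clear the coordinates that receive head outputs.

Give an ordinary position the value $(v_s,0)$ and the start token the value $(0,1)$. For a sum head, use the score $-\langle q_t,k_s\rangle$, with score $0$ for the start token. For a max head, use $v_s-(V+1)\langle q_t,k_s\rangle$, with score $-1$ for the start token. These scores are integers, and they are bilinear after adding a constant coordinate.

The average value over the top-scoring positions determines the result. For a sum head with $m$ matches it is $(\sum v_s,1)/(m+1)$. For a max head it is $(\max v_s,0)$, or $(0,1)$ if nothing matches. Each coordinate is a fraction $y$ with denominator at most $n$.

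After multiplying the scores by $\lambda$, softmax returns $\tilde y$ with $|\tilde y-y|\le2nVe^{-\lambda}$. Take the least $g$ with $2^g>n^2$, and take $\lambda=O(\log(nV))$ with $2^g|\tilde y-y|\le1/(4n)$. The fractional part of $2^gy$ lies in $[0,1-1/n]$. Hence $2^g\tilde y+1/(2n)$ has integer part $\lfloor2^gy\rfloor$ and lies at distance at least $1/(4n)$ from every integer.

After an integer shift that makes this number positive, ReLU ramps of slope $4n$ extract its integer bits exactly, from the top down. Distinct fractions with denominator at most $n$ differ by more than $2^{-g}$. So these bits determine $y$, and a polynomial-size circuit recovers it by continued fractions.

The bandwidth claim holds because modular addition and maximum are commutative monoid operations. □

**Matching conditions.** A *pattern* requires certain bits of a source string $z$ to have certain values, both chosen by the reading position. The number of violated requirements is an inner product with $(z,\mathbf 1-z)$, so one head can match a pattern. An interval of $d$-bit integers is a disjoint union of at most $2d$ dyadic intervals, and each of these is a pattern.

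Thus one round with $d^{O(1)}$ heads computes a sum, maximum or minimum subject to a pattern and constantly many interval conditions. A position may hold $d^{O(1)}$ tagged records, with separate heads for each record slot. We use these facts without further comment.

## B. Priority Queues: Full Constructions

### B.1. Blocks, teams and near updates

Every lookup matches on the queue name, so we describe one queue. Number its updates $1,2,\dots$. Let $x_t$ be the key of update $t$, let $X_t$ be the set of live keys after it, and put

$$\rho_t=|\{y\in X_t:y<x_t\}|.$$

Give insertions sign $+1$ and deletions sign $-1$. A sum over the keys of $X_\tau$ that satisfy a condition is then a signed sum over updates $t\le\tau$. Any position at or after update $\tau$ can compute it in one round, once the updates know their numbers. We call this a *snapshot sum*.

Fix a read that follows $T$ updates. Suppose $X_T\ne\emptyset$, and let $\mu=\min X_T$. Define

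$$\tau_{-1}=T,\qquad \tau_j=\max\{0,\ 2^j(\lfloor T/2^j\rfloor-1)\}\quad(0\le j\le d).$$

These times are nonincreasing in $j$, with $\tau_d=0$ and

$$T-\tau_j<2^{j+1}.\tag{1}$$

The *blocks* $\mathcal B_i=(\tau_i,\tau_{i-1}]$ partition the updates, and $\mathcal B_0=\{T\}$. An update $t\in\mathcal B_i$ is *near* if $\rho_t\le2^{i+1}-2$. Let $\beta_i$ be the largest key of a near update in $\mathcal B_i$, or $0$ if there is none.

When $\tau_j>0$, *team $j$* consists of the updates in $(\tau_j,\tau_j+2^j]$. All of them occur by time $T$. A team can work without knowing $T$. For each $j$, an update lies in exactly one interval $(\tau,\tau+2^j]$ with $2^j\mid\tau$, and it acts as though $\lfloor T/2^j\rfloor=\tau/2^j+1$. This determines $\tau_i$ for all $i\ge j$, and hence the blocks $\mathcal B_i$ for $i>j$, which precede the team. A team tags its records with $(j,\tau)$.

**Lemma B.1 (Bracketing the minimum).** *There is a least index $i^*$ with $\beta_{i^*}\ge\mu$. If $i^*=0$, then $\mu=\beta_0$. Otherwise put $\tau^*=\tau_{i^*-1}$ and*

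$$a_j=\max\big(\{0\}\cup\{\beta_i:j<i<i^*\}\big)<\mu\qquad(-1\le j<i^*).$$

*Then teams $0,\dots,i^*-1$ exist, and:*

1. *No key in $(a_j,\mu]$ is updated during $(\tau^*,\tau_j]$.*
2. *For $\tau^*\le t\le T$, the smallest key of $X_t$ above $a_{-1}$ is $\mu$.*
3. *For $\tau^*\le t\le T$, fewer than $2^{i^*+2}$ keys of $X_t$ are at most $\beta_{i^*}$.*

*Proof.* Let $t\in\mathcal B_i$ have $x_t\le\mu$. Every key counted by $\rho_t$ is smaller than $\mu$, so it is deleted during $(t,T]$. By (1), $\rho_t\le T-t\le2^{i+1}-2$. Thus every update with key at most $\mu$ is near. This includes an insertion of $\mu$, so $i^*$ exists.

If $i^*=0$, then $x_T\ge\mu$ and $\rho_T=0$, which forces $x_T=\mu$. Otherwise $\mathcal B_{i^*}$ is nonempty, so $\tau^*>0$ and the teams exist.

An update in $(\tau^*,\tau_j]$ lies in some $\mathcal B_i$ with $j<i<i^*$. If its key is at most $\mu$, it is near, so its key is at most $a_j$. This proves part 1. Taking $j=-1$ gives $X_t\cap(a_{-1},\mu]=X_T\cap(a_{-1},\mu]=\{\mu\}$, which is part 2.

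Just after the near update that defines $\beta_{i^*}$, at most $2^{i^*+1}-1$ live keys are at most $\beta_{i^*}$. Fewer than $2^{i^*+1}$ updates follow it. This proves part 3. □

Both constructions use the following program.

1. In round 1, each update computes $t$ and $\rho_t$. The reader computes $T$ and $|X_T|$, which settles the empty case.
2. In round 2, the reader computes every $\beta_i$. Members of team $j$ compute $\beta_i$ for $i>j$.
3. In round 3, the reader finds $i^*$, the least $i$ such that $X_T$ has a key at most $\beta_i$. This settles the case $i^*=0$. From round 3 onward, each team $j$ *lists* some keys of $X_{\tau_j}$.
4. In the last round, the reader takes the smallest key above $a_{-1}$ listed by a team $j<i^*$.

By Lemma B.1(2), the answer is correct whenever some team $j<i^*$ lists $\mu$.

### B.2. Four layers with random hashing

*Proof of Theorem 3.2.* For each $j$, draw $R=\lceil\log_2(n/\delta)\rceil$ independent uniform linear maps $\mathbb F_2^d\to\mathbb F_2^{j+4}$ and build them into the FFNs. Every update stores all hashes of its key.

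For each map, divide its $2^{j+4}$ values among the members of team $j$, sixteen each. In round 3, a member computes, for each assigned value, the number and the sum of the keys of $X_{\tau_j}\cap[0,\beta_{j+1}]$ with that hash. If the number is one, it lists the sum, which is a key of $X_{\tau_j}$.

For $j=i^*-1$, this set contains $\mu$ and has fewer than $2^{j+3}$ keys, by Lemma B.1. Each other key collides with $\mu$ with probability $2^{-j-4}$, so each map isolates $\mu$ with probability at least $1/2$. A read therefore fails with probability at most $2^{-R}\le\delta/n$. A union bound over the reads and Lemma A.1 finish the proof. □

### B.3. Deterministic selection by a team

A *job* is a constant-round computation by one token with $d^{O(1)}$ heads. Jobs are arranged in *stages*. A job may take snapshot sums, look up records from earlier stages, and write records.

Team $j$ can run up to 64 stages of $2^jd^{O(1)}$ jobs each, in constantly many rounds. If $2^j\ge64$, split the team into 64 equal consecutive groups and spread stage $s$ evenly over group $s$. Otherwise give all jobs to the first member. In both cases each token has $d^{O(1)}$ jobs, and earlier stages are visible through the mask.

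A *selection task* is an interval $I$ together with a rank $k$. Its *target* is the $k$-th smallest key of $Y=X_{\tau_j}\cap I$, if that key exists.

**Lemma B.2 (Selection).** *There is a procedure with 24 stages of $2^{j/2}d^{O(1)}$ jobs each that returns either the target or nothing. It returns the target whenever $k\le|Y|\le2^{3j+5}$.*

*Proof.* Let $z=2^{j/8+1}$. Fix a prime $P\in[d^2,2d^2]$, and let $h$ be least with $P^{h/2}\ge2z$. Then $P^{2h}\le(2z)^4P^2=2^{j/2}d^{O(1)}$.

For a dyadic interval $E$, let $\pi_E$ be the polynomial over $\mathbb F_P$ whose coefficients are the $d$ bits of its left endpoint. Each update stores all $P$ values of $\pi_E$ for each of the $d+1$ dyadic intervals containing its key. Distinct intervals of equal length have polynomials that agree at fewer than $d$ points. They therefore agree on all coordinates of a uniform $y\in\mathbb F_P^h$ with probability at most $(d/P)^h\le1/(2z)$.

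The procedure records dyadic intervals that contain the target. At the start of a stage, let $F$ be the shortest interval recorded so far, or the whole key range if there is none. Put $Y'=Y\cap F$. There is one job for each dyadic length and each pair $y,c\in\mathbb F_P^h$. It does the following.

1. It looks up $F$.
2. It considers the keys of $Y'$ whose dyadic interval $E$ of that length satisfies $\pi_E(y_i)=c_i$ for all $i$. This condition is a pattern on stored bits. Using snapshot sums, it takes the bitwise majority, over these keys, of the left endpoints of their intervals. This gives a candidate interval.
3. It tests the candidate and its two halves, if any, and records those that contain the target. An interval $[l,r]$ contains the target exactly when $|Y\cap[0,l)|<k\le|Y\cap[0,r]|$.

The procedure returns any singleton that it records. By the test, this can only be the target.

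Suppose the target exists. Call a dyadic interval *heavy* if it contains at least $|Y'|/z$ keys of $Y'$. Let $E\subseteq F$ be the shortest heavy interval containing the target. By averaging over $y$, there is a $y$ for which the other intervals of the same length that collide with $E$ hold at most $|Y'|/(2z)$ keys of $Y'$. The keys in $E$ then form a strict majority in one job, and that job's candidate is $E$.

If $E$ is a singleton, the target is returned. Otherwise the half of $E$ containing the target is recorded, and it is not heavy. Each stage thus returns the target or divides $|Y'|$ by more than $z$. Since $|Y'|\ge1$ throughout and $z^{24}\ge2^{3j+5}$, 24 stages suffice. □

### B.4. Removing the randomness

Team $j$ can afford about $2^{j/2}$ selection tasks, but $\mu$ may have rank about $2^j$ in its snapshot. We show that for some team, $\mu$ has a much smaller rank within an interval that the team can identify.

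Let $\mathcal F_j$ be the set of right endpoints of dyadic intervals, including singletons, that contain $0$ or some $\beta_i$ with $i>j$. It has $O(d^2)$ elements, and team $j$ knows it after round 2. For every $f\in\mathcal F_j$, the team runs two phases.

1. It selects the key $\theta$ of rank $2^{j+1}$ in $[0,f]$.
2. It selects the keys of ranks $1,\dots,2^{\lfloor j/2\rfloor+1}$ in $I\cap[0,f]$. Here $I$ ranges over the whole key range and, if phase 1 returned $\theta$, all dyadic intervals containing $\theta$. It lists every key returned.

By Lemma B.2, this takes 48 stages of $2^jd^{O(1)}$ jobs, and only keys of $X_{\tau_j}$ are listed.

**Lemma B.3 (Some team succeeds).** *If $i^*\ge1$, then some team $j<i^*$ lists $\mu$.*

*Proof.* For $0\le j<i^*$, let $E_j$ be the shortest dyadic interval containing $a_j$ and $\mu$. Its left half contains $a_j$, and its right half contains $\mu$. Put

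$$f_j=\min\{\max E_j,\ \beta_{i^*}\},\qquad c_j=|X_T\cap[0,f_j]|.$$

Then $f_j\in\mathcal F_j$ and $f_j\ge\mu$. If $j'\le j$, then $a_j\le a_{j'}<\mu$, so $f_{j'}\le f_j$.

Call $j$ *light* if $c_j\le2^{3j+4}$. By Lemma B.1(3), the index $i^*-1$ is light. Let $j$ be the least light index. By (1),

$$|X_{\tau_j}\cap[0,f_j]|\le c_j+2^{j+1}\le2^{3j+5}.$$

So for $f=f_j$, every selection task of team $j$ returns its target if the target exists.

The key $\mu$ belongs to $X_{\tau_j}$ by Lemma B.1(2). Its rank there is at most $2^{j+1}$, because every smaller key is deleted during $(\tau_j,T]$. If $j=0$, phase 2 therefore lists $\mu$, with $I$ the whole key range.

Now let $j\ge1$ and $j'=\lfloor j/2\rfloor$. Since $j'<j$, it is not light, so $c_{j'}>2^{3j'+4}\ge2^{j+2}$. By (1), more than $2^{j+1}$ keys of $X_{\tau_j}$ are at most $f_{j'}$. Phase 1 thus returns a key $\theta$ with

$$\mu\le\theta\le f_{j'}\le\max E_{j'}.$$

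Hence the right half $I$ of $E_{j'}$ contains $\theta$ and is tried in phase 2.

A key of $X_{\tau_j}\cap I$ below $\mu$ lies in $(a_{j'},\mu)$ and is deleted after time $\tau_j\ge\tau^*$. By Lemma B.1(1), that deletion comes after $\tau_{j'}$. By (1), there are fewer than $2^{j'+1}$ such keys. So $\mu$ has rank at most $2^{j'+1}$ in $X_{\tau_j}\cap I\cap[0,f_j]$, and it is listed. □

*Proof of Theorem 3.1.* Run the program of Appendix B.1 with the lists above. It is correct by Lemmas B.1 and B.3. Each token serves $d+1$ teams in parallel. The program has constantly many rounds, and its heads, strings and circuits have size $d^{O(1)}$. Apply Lemma A.1. □

*Proof of Corollary 3.3.* Add one initial round. In it, a state token $(u,v)$ fetches $r(v)$ from memory and, if $u\ne0$, fetches $\mathrm{par}(u)$ from a state token with current node $u$. It also counts the state tokens with current node $v$, including itself. It is a first visit exactly when this count is one.

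A memory token $(u,v,r(v))$ now inserts $\kappa(v)$ into queue $u$. A first visit $(u,v)$ deletes $\kappa(v)$ from queue $u$. Every state token $(u,v)$ reads queue $v$, which holds exactly the unvisited children of $v$. The output is $(v,v')$ if the minimum is $\kappa(v')$, and $(\mathrm{par}(u),u)$ if the queue is empty. Apply the programs of Theorems 3.1 and 3.2 with $n=O(S)$ and $d=O(\log S)$. □

## C. Directed Graphs: Full Construction

Put $w=\lceil\sqrt S\rceil$.

**Lemma C.1 (Attention to a set).** *Suppose a position holds a set $A\subseteq[S]$ with $|A|\le2w$. In one round it can sum values over the edges that end in $A$ and satisfy a given pattern on their source. This takes $O(\log S)$ heads with addresses of dimension $O(w\log S)$, and circuits of size $S^{O(1)}$.*

*Proof.* Choose $h=5\lceil\log_2S\rceil$ independent random functions $\phi_i:[S]\to[4w]$. Define

$$\mathrm{cl}(A)=\{v:\phi_i(v)\in\phi_i(A)\text{ for all }i\}\supseteq A.$$

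Let $1\le|A|=a\le2w$ and $a'=\lfloor a/2\rfloor+1$. A fixed set of $a'$ nodes outside $A$ lies in $\mathrm{cl}(A)$ with probability at most $2^{-ha'}\le S^{-5a'}$. There are at most $S^{3a'}$ choices of the two sets. A union bound over $a\le S$ lets us fix functions such that $|\mathrm{cl}(A)\setminus A|\le|A|/2$ for all these $A$.

Set $A_0=A$ and $A_{i+1}=\mathrm{cl}(A_i)\setminus A_i$. This sequence becomes empty after $O(\log S)$ steps, and

$$\mathbf 1_A=\sum_i(-1)^i\,\mathbf 1_{\mathrm{cl}(A_i)}.$$

The number of indices $l$ with $\phi_l(v)\notin\phi_l(A_i)$ is an inner product with the one-hot encodings of $\phi_1(v),\dots,\phi_h(v)$. Adding the number of pattern violations gives one sum head for each term. □

*Proof of Theorem 3.4.* Split the nodes into $w$ groups of size at most $w$. Arrange the key range as a $b$-ary tree of intervals with depth $q$. An *arrival* in an interval $I$ is a first visit to a node whose key lies in $I$. The arrivals numbered $(m-1)w+1,\dots,mw$ form *batch $m$* of $I$.

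Four rounds prepare the state tokens. Rounds 2–4 run in parallel for the $q$ nonroot intervals containing each key.

1. Perform the initial round from the proof of Corollary 3.3.
2. Each arrival computes its number in $I$.
3. Arrival $mw+g$, where $m\ge1$ and $1\le g\le w$, fetches the nodes of batch $m$. One sum head suffices, since each arrival can put its node in the coordinate given by its number modulo $w$.
4. For every node of group $g$, this arrival counts the edges from that node into batch $m$. It uses Lemma C.1, with each edge's value being the one-hot index of its source within its group.

Let the current node $v$ belong to group $g$. In three rounds, its token can count the unvisited out-neighbors of $v$ in an interval $I$.

First, it obtains the number $N$ of arrivals in $I$, the number of edges from $v$ into $I$, and the sum of the prepared vectors for $I$ and group $g$. The prepared vectors cover exactly batches $1,\dots,m_0$, where $m_0=\max\{0,\lfloor(N-g)/w\rfloor\}$. Fewer than $2w$ arrivals remain.

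Second, it fetches the nodes of those remaining arrivals, indexing coordinates modulo $2w$. Third, it counts the edges from $v$ to them by Lemma C.1. Subtracting the two visited counts from the edge count gives the result.

Do this for all $b$ children of the current interval in parallel, starting from the whole key range, and descend into the first child with a positive count. If there is none at the top, backtrack. Otherwise, after $q$ descents, the interval is the key of the best unvisited out-neighbor.

The program has $3q+4$ rounds, $J=(b+q)(\log S)^{O(1)}$ and $D=\sqrt S(\log S)^{O(1)}$. By Lemma A.1 its width is $(b+q)^2\sqrt S(\log S)^{O(1)}$. For the first claim, take $b$ to be a power of two of order $S^{\varepsilon/3}$ and $q=O(1/\varepsilon)$. For the second, take $b=2$ and $q=O(\log S)$. □

## D. Lower Bounds: Proofs

### D.1. Directed graphs

We use two published results.

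- **Disjointness** (Razborov, 1992). There is a constant $\delta_0>0$ and, for each large $n$, a distribution $\nu$ on pairs of subsets of $[n]$ such that every deterministic protocol deciding disjointness with error at most $\delta_0$ under $\nu$ uses $\Omega(n)$ bits.
- **One-way sampling** (Harsha et al., 2010). Let $(X,A)$ be jointly distributed on finite sets. Using shared randomness, a party holding $X$ can send a message of expected length $O(I(X;A)+1)$, after which both parties know a sample from the law of $A$ given $X$.

*Proof of Theorem 4.1.* Let $n=\lfloor(S-1)/4\rfloor$. Choose $u\in[n]$ uniformly and $(X_u,Y)\sim\nu$. Draw the other sets among $X_1,\dots,X_n$ independently from the first marginal of $\nu$.

The graph has nodes $s_1,\dots,s_{n+1}$ and $a_i,a_i',c_i$ for $i\in[n]$. Any remaining nodes are isolated, and the root is $s_1$. The edges come in two parts, in this order.

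1. For each $k,i\in[n]$, there is an edge $c_k\to a_i$ if $i\in X_k$, and an edge $c_k\to s_i$ otherwise.
2. There is the dummy edge and, for each $i$, the paths $s_i\to a_i\to s_{i+1}$ and $s_i\to a_i'\to s_{i+1}$ and the edge $s_{n+1}\to c_i$.

Set $r(a_i')=1$ for $i\in Y$ and $r(a'_i)=-1$ otherwise. Set $r(c_u)=1$, and let all other rewards be zero. The teacher walks from $s_1$ to $s_{n+1}$, skips $a_i$ exactly when $i\in Y$, and then enters $c_u$. End the trace there. The next move is a backtrack exactly when $X_u\cap Y=\emptyset$.

Call the start token and the first part of the edges the *prefix*. It depends only on $(X_1,\dots,X_n)$. Over all $u$ and $Y$, only $O(n)$ position–token pairs can occur after it. Let $A$ list the prefix's first-layer contributions to all these pairs. It has $O(nB)$ bits and does not depend on $u$ or $Y$. Since the sets $X_k$ are independent,

$$\frac1n\sum_k I(X_k;A)\le \frac{H(A)}{n}=O(B).$$

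Now let Alice hold $X_u$ and Bob hold $Y$, with $u$ public. They sample $A$ given $X_u$, using $O(B+1)$ expected bits. Alice privately samples the other sets given $(X_u,A)$. The resulting instance has the distribution defined above.

From $A$, $Y$ and $u$, Bob computes every first-layer state after the prefix. He sends Alice his positions' first-layer contribution to the last token. She now knows that token's first-layer state, and she replies with the prefix's second-layer contribution to it. Bob computes the output.

The expected communication is $O(B+1)$. Put $\delta_1=\delta_0/2$. By Markov's inequality, truncating the protocol at $O(B+1)$ bits adds error at most $\delta_0/2$. Fixing the randomness and applying the disjointness bound gives $B=\Omega(n)$. □

### D.2. Stars

*Proof of Theorem 4.2.* Let $B\ge1$ be an integer, $m=200B$ and $P=2m^3$. We give a distribution on stars with $O(B^5)$ nodes on which every deterministic two-layer model of bandwidth $B$ succeeds with probability at most $0.65$. Averaging over the weights then proves the theorem. Larger stars are obtained by adding children of low reward.

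**The instance.** For each $g,i\in[m]$, the root has a dummy child $(g,i)$ and children $(g,i,\ell,e)$ for $\ell\in[P]$ and $e\in\{0,1\}$. Choose the following independently and uniformly:

- bits $x(g,i,\ell)$;
- pointers $\pi_{g,i}\in[P]$;
- cut points $c_g\in[m]$;
- a group $G\in[m]$.

Write $y_{g,i}=x(g,i,\pi_{g,i})$. The pairs $(G,i,\pi_{G,i},\cdot)$ receive the highest rewards, decreasing in $i$. All other children receive one lower reward. The memory is listed in a fixed order, so it depends only on $(G,\pi)$.

The trace has two phases. Each follows a fixed order and returns to the root after every visit. Phase 1 visits $(g,i,\ell,1-x(g,i,\ell))$ for all $g,i,\ell$. For each $(g,i)$, phase 2 visits $(g,i,\pi_{g,i},y_{g,i})$ if $i<c_g$, and the dummy $(g,i)$ otherwise. The teacher move at the end reveals the bit $y_{G,c_G}$.

**What the output depends on.** Define:

- $R_0$: the first-layer contributions of phase 1 to all root tokens and all possible dummy tokens of phase 2. This is a function of $x$.
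- $R_{g,i}$: the bit $y_{g,i}$, together with the first-layer contribution of phase 1 to a visit of $(g,i,\pi_{g,i},y_{g,i})$ at its phase-2 position. This is a function of $(x,\pi_{g,i})$.
- $Z$: the first-layer contribution of phase 2 to the last token. This is a function of $(x,\pi,c)$.
- $Q$: the second-layer contribution of phase 1 to the last token. This is a function of $(x,\pi,G,Z)$.

The $R$ variables have at most $4m^2B$ bits in total. Put

$$V_i=\big(G,\ \pi,\ R_0,\ (R_{g,k})_{g\ne G,\,k\in[m]},\ (R_{G,k})_{k<i}\big).$$

The pair $(c,V_{c_G})$ determines $Z$ and all first-layer states in the memory and in phase 2. The output is therefore a function of $(c,V_{c_G},Q)$.

Condition on $c_G=i$, $V_i=v$ and $Z=z$. This fixes $G$ and $\pi$. Given $v$, the conditions $c_G=i$ and $Z=z$ involve only $c$, while $V_i=v$ involves only $x$. Thus $c$ and $x$ remain independent, and $Q$ is now a function of $x$. We may therefore resample $c$ without changing the success probability. This gives a randomized rule that guesses $y_{G,c_G}$ from $(c_G,V_{c_G},Z,Q)$.

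**Decoupling the cut point.** The group $G$ is independent of $(x,\pi,c,Z)$, and the cut points are independent of each other and of $(x,\pi)$. Hence

$$I(c_G;\,x,\pi,G,Z)=\frac1m\sum_gI(c_g;Z\mid x,\pi)\le\frac Bm.$$

By Pinsker's inequality, replacing $c_G$ by an independent uniform index $i$ changes the rule's success probability by at most $\sqrt{B/(2m)}=0.05$.

**Information about the answer.** Fix $i$, and condition on $G$ and all pointers except $\pi_{G,i}$. The $R$ variables in $V_i$ are then functions of $x$ alone. The remaining pointer selects one of $P$ independent bits uniformly, so

$$I(y_{G,i};V_i)\le\frac{4m^2B}{P}=\frac{2B}{m}.$$

Since $V_{i+1}$ determines $(V_i,y_{G,i})$, the chain rule gives

$$\sum_{i=1}^m I(y_{G,i};Z,Q\mid V_i)\le H(Z,Q)\le2B.$$

The average of $I(y_{G,i};V_i,Z,Q)$ over $i$ is thus at most $4B/m=0.02$. The bit $y_{G,i}$ is uniform. By Pinsker's and Jensen's inequalities, it can be guessed with average probability at most $1/2+\sqrt{0.01}=0.6$. The model's success probability is therefore at most $0.65<2/3$. □
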